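# The truncation bias of fluctuation formulas and Kemeny's constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The half-Einstein estimator of a transport coefficient has a bounded variance, which control variates can make small. However, stopping the trajectories at time $T$ leaves a bias, for which the known bounds are at best exponential in $T$. We determine the cost of removing this bias. Let $\tau_j$ be the time at which the $j$-th singular value of the Markov semigroup falls to $1/e$. We add to the estimator the tail of a multi-exponential fit whose lifetimes sum to at most a fixed fraction of $T$. The truncation error is then at most of order $e^{-n}$ once $T$ exceeds a universal multiple of $\tau_1+\dots+\tau_n$, with no reversibility assumption. This is superexponential in $T$ for elliptic diffusions and underdamped Langevin dynamics on the torus. In units where $\tau_1=1$, the mean squared error for a total simulated time $N$ is at most of order $N^{-1}\sum_{j\le\log N}\tau_j$, where the sum is a truncated Kemeny constant. For every sequence of relaxation times, we prove that this rate is minimax up to universal constants.

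## 1. Introduction

This paper studies how long the trajectories in a fluctuation formula have to be. The usual answer involves only the slowest relaxation time of the dynamics. We show that the optimal length is a sum of relaxation times, with a number of terms proportional to the number of digits required.

**Mathematical framework and objective.** Let $(X_t)$ be a stationary Markov process with measurable paths, invariant probability measure $\mu$ and generator $\mathcal L$. We assume that the contraction semigroup $U_t=e^{t\mathcal L}$ is strongly continuous on $L^2_0(\mu)\neq\{0\}$, where the subscript indicates functions with mean zero. The inner product and norm of this space are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For real $f,g\in L^4_0(\mu)$, the quantity of interest is
$$
\rho=\langle f,-\mathcal L^{-1}g\rangle=\int_0^\infty C(t)\,dt,\qquad C(t)=\mathbf E[f(X_0)g(X_t)].
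$$
Pavliotis, Spacek, Stoltz and Vaes [13] approximate $\rho$ from $K$ independent stationary replicas of length $T$, using the half-Einstein estimator with weight $w$:
$$
\widehat\rho^{\,\rm HE}_{K,T}=\frac1{TK}\sum_{k=1}^K\int_0^T\!\!\int_0^t w\Big(\frac{t-s}{T}\Big)f(X^k_s)g(X^k_t)\,ds\,dt=\int_0^T v(t)\widehat C(t)\,dt. \tag{HE}
$$
Here
$$
v(t)=\Big(1-\frac tT\Big)w\Big(\frac tT\Big)\mathbf 1_{t\le T},\qquad \widehat C(t)=\frac1{K(T-t)}\sum_{k=1}^K\int_0^{T-t}f(X^k_s)g(X^k_{s+t})\,ds .
$$
They prove, under regularity conditions, that the variance converges as $T\to\infty$ to
$$
\frac{4\zeta_w}{K}\langle f,-\mathcal L^{-1}f\rangle\langle g,-\mathcal L^{-1}g\rangle,\qquad \zeta_w=\int_0^1(1-u)w(u)^2\,du,
$$
and they reduce both inner products by forward and adjoint control variates. After their Proposition 2.4, they remark that every estimator retains a truncation bias at finite $T$.

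If this bias is of order $e^{-\lambda T}$, then the variance describes the error only when $T$ is at least of order $\lambda^{-1}\log K$. We ask whether such long trajectories are needed, and what the smallest possible error is for a given total simulated time $N=KT$.

**Higher relaxation times.** The singular values of a bounded operator $B$ on a Hilbert space are
$$
s_j(B)=\inf_{\operatorname{rank}F<j}\|B-F\|=\sup_{\dim V=j}\ \min_{x\in V,\ \|x\|=1}\|Bx\|,
$$
with $s_j(B)=0$ if $j$ exceeds the dimension. Set $S_0=0$ and
$$
\tau_j=\inf\{t\ge0:\ s_j(U_t)\le e^{-1}\},\qquad S_n=\tau_1+\dots+\tau_n .
$$
The map $t\mapsto s_j(U_t)$ is nonincreasing and lower semicontinuous, so a finite infimum is attained. The sequence $(\tau_j)$ is nonincreasing, and $\tau_1$ is the relaxation time of [7]. For reversible dynamics with eigenvalues $\lambda_1\le\lambda_2\le\cdots$, one has $\tau_j=1/\lambda_j$, and $S_\infty=\sum_j1/\lambda_j$ is the spectral expression of Kemeny's constant [1].

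The following assumption is in force throughout. It is equivalent to the exponential decay assumed in [13].

**Assumption 1** (Finite relaxation time). *It holds that $\tau_1\le\tau$ for a given $\tau<\infty$. In particular, $\|U_t\|\le e^{1-t/\tau}$.*

Our answer is that the length $\tau\log K$ can be replaced by a universal multiple of $S_{\lceil\log K\rceil}$ (and at least of $\tau$), and that the resulting cost is optimal. Table 1.1 lists some consequences. Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

*Table 1.1. Upper bounds for the estimator of Section 3. The truncation error is the part of the error bound that remains as $K\to\infty$. Constants depend on the dynamics.*

| Dynamics | $\tau_j$ | Truncation error | Mean squared error |
|---|---|---|---|
| Assumption 1 only | $1$ | $e^{-cT}$ | $(\log N)/N$ |
| Underdamped Langevin on $\mathbf T^d\times\mathbf R^d$ | $j^{-2/(5d)}$ | $\exp(-cT^{5d/(5d-2)})$ | $(\log N)^{1-2/(5d)}/N$ |
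| Elliptic on $\mathbf T^d$, $d\ge3$ | $j^{-2/d}$ | $\exp(-cT^{d/(d-2)})$ | $(\log N)^{1-2/d}/N$ |
| Elliptic on $\mathbf T^2$ | $j^{-1}$ | $\exp(-e^{cT})$ | $(\log\log N)/N$ |
| Elliptic on $\mathbf T$ | $j^{-2}$ | $0$ for $T\ge T_0$ | $1/N$ |

**Related works.**

- In molecular dynamics, the exponential bound is the standard estimate of the truncation bias; see [13] and the recent review [3, Section 5.1.1]. In time series analysis, flat-top lag windows give a mean squared error $\mathrm O(N^{-1}\log N)$ for exponentially decaying correlations [14]. We know of no better published rate, for the dynamics of Table 1.1, among estimators that use only the signals $f(X_t)$ and $g(X_t)$.
- Replacing the tail of a measured correlation function by exponentials is an established heuristic [12, 15]. For reversible chains and $f=g$, Berg and Song [2] prove the consistency of a least squares fit by mixtures of exponentials. Extrapolating such mixtures without further constraints loses a power of the precision [6]. Denoising exponential sums with unknown rates, inside the observation window, is studied in [10].
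- Sums of inverse exponents are classical in the theory of Müntz spaces [4] and in the moment method for parabolic control [8]. Section 2 uses ideas from both. Blaschke products were used to bound the convergence of nonreversible finite chains in [16].

**Our contributions.**

- For reversible dynamics, we characterize when a weight can make (HE) exactly unbiased at finite $T$. The least $\zeta_w$ is asymptotic to $2/T$ times Kemeny's constant, counted without multiplicities (Proposition 2.3).
- For general dynamics, we construct a correction of (HE) that uses no information on the generator except $\tau$. Its truncation error is $\mathrm O(e^{-n})$ once $T$ exceeds a universal multiple of $S_n$, and it does not change the asymptotic variance (Theorem 3.2).
- We prove a matching lower bound for all estimators based on the two signals, for every sequence of relaxation times (Theorem 4.1).

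**Plan of the paper.** Section 2 gives two lemmas on exponential sums and treats unbiased weights. The corrected estimator is analyzed in Section 3, and its optimality is proved in Section 4. Section 5 establishes the entries of Table 1.1, and Section 6 discusses limitations.

## 2. Exponential sums and unbiased weights

### 2.1 Two lemmas on exponential sums

An *exponential sum with rates* $z_1,\dots,z_m\in\mathbf C$ is a solution of
$$
(\partial_t+z_1)\cdots(\partial_t+z_m)\varphi=0 .
$$
Repeated rates are allowed. We always assume that $r_k=\operatorname{Re}z_k>0$, and call $1/r_k$ the *lifetimes*. The first lemma shows that cancellations between the terms can delay the decay of $\varphi$ only by a multiple of the total lifetime.

**Lemma 2.1** (Delay of an exponential sum). *For $0\le a<\min_k r_k$,*
$$
\int_0^\infty e^{2at}|\varphi(t)|^2\,dt\le\prod_{k=1}^m\Big(\frac{r_k+a}{r_k-a}\Big)^2\int_0^\infty|\varphi(t)|^2\,dt. \tag{2.1}
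$$

*Proof.* The Laplace transform of $\varphi$ is $q(z)/\prod_k(z+z_k)$, for a polynomial $q$ of degree less than $m$. Write it as $B(z)H(z)$, where
$$
B(z)=\prod_k\frac{z-\overline z_k}{z+z_k},\qquad H(z)=\frac{q(z)}{\prod_k(z-\overline z_k)} .
$$
We have $|B|=1$ on the imaginary axis, and $|B|\le\prod_k(r_k+a)/(r_k-a)$ on the line $\operatorname{Re}z=-a$. The function $H$ belongs to the Hardy space $H^2$ of the left half-plane. Its $L^2$ norm on the second line is therefore at most its $L^2$ norm on the first. Plancherel's identity on the two lines gives (2.1). ∎

**Lemma 2.2** (Representation of the time integral). *Let $x_1,\dots,x_m>0$ be distinct, and set*
$$
v_*(t)=\sum_{k=1}^m a_ke^{-x_kt},\qquad a_k=2\prod_{j\ne k}\frac{x_j+x_k}{x_j-x_k}.
$$
*Then*
$$
\int_0^\infty v_*(t)e^{-x_kt}\,dt=\frac1{x_k}\quad\text{for all }k,\qquad \int_0^\infty v_*^2=\int_0^\infty v_*=2\sum_{k=1}^m\frac1{x_k}.
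$$

*Proof.* Let $B(z)=\prod_k(x_k-z)/(x_k+z)$. The rational function $(1-B(z))/z$ vanishes at infinity. Its only poles are simple poles at the points $-x_k$, with residues $a_k$, so it is the Laplace transform of $v_*$. Its value at $x_k$ is $1/x_k$, and its value at $0$ is $-B'(0)=2\sum_k1/x_k$. Finally, $\int v_*^2=\sum_ka_k/x_k=\int v_*$. ∎

### 2.2 Exactly unbiased weights

Call a weight *unbiased at time $T$* if $\zeta_w<\infty$ and $\mathbf E\,\widehat\rho^{\,\rm HE}_{K,T}=\rho$ for all $f,g\in L^4_0(\mu)$.

**Proposition 2.3** (Variance factor of unbiased weights). *Suppose that the dynamics is reversible. Let $\Sigma$ be the spectrum of $-\mathcal L$ on $L^2_0(\mu)$, and let $S^\circ=\sum_{x\in\Sigma}1/x$. If $S^\circ=\infty$, no weight is unbiased at any time. If $S^\circ<\infty$ and $T>2S^\circ$, unbiased weights exist, and*
$$
\frac{2S^\circ}{T}\le\inf_{w\text{ unbiased}}\zeta_w\le\frac{2S^\circ}{T-2S^\circ}.
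$$

The truncation bias can thus vanish at finite $T$, for instance for overdamped Langevin dynamics on the circle. These weights depend on the spectrum, a drawback that is removed in Section 3.

*Proof.* By the spectral theorem, $w$ is unbiased if and only if $\int_0^Tv(t)e^{-xt}dt=1/x$ for all $x\in\Sigma$. Suppose that this holds, and build $v_*$ from finitely many points $x_k\in\Sigma$. Then $\int vv_*=\sum_ka_k/x_k=\int v_*^2$. The Cauchy–Schwarz inequality gives
$$
T\zeta_w=\int_0^T\frac{v(t)^2}{1-t/T}\,dt\ge\int_0^\infty v_*^2=2\sum_k\frac1{x_k}.
$$
This proves the first assertion and the lower bound.

Now let $\varphi$ be a finite real combination of the functions $e^{-xt}$ with $x\in\Sigma$. Lemma 2.2 gives $(\int_0^\infty\varphi)^2\le2S^\circ\int_0^\infty\varphi^2$. Differentiating (2.1) at $a=0$, where it is an equality, gives $\int_0^\infty t\varphi^2\le2S^\circ\int_0^\infty\varphi^2$. Hence
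$$
\int_0^T\Big(1-\frac tT\Big)\varphi^2\ge\Big(1-\frac{2S^\circ}T\Big)\int_0^\infty\varphi^2\ge\frac{1-2S^\circ/T}{2S^\circ}\Big(\int_0^\infty\varphi\Big)^2 .
$$
The functional $\varphi\mapsto\int_0^\infty\varphi$ is therefore represented in $L^2([0,T],(1-t/T)\,dt)$ by a function $w(t/T)$ of squared norm at most $2S^\circ/(1-2S^\circ/T)$. This squared norm is $T\zeta_w$, and $w$ is unbiased. ∎

## 3. Tail correction for the half-Einstein estimator

We no longer assume reversibility. Let $\mathcal P(S)$ be the set of real exponential sums whose lifetimes satisfy
$$
\max_k\frac1{r_k}\le\tau,\qquad\sum_k\frac1{r_k}\le S,
$$
together with the zero function. The number of terms, the frequencies and the amplitudes are unrestricted. This set is invariant under time shifts, and the difference of two of its elements lies in $\mathcal P(2S)$.

### 3.1 Approximation of the correlation function

**Proposition 3.1** (Approximation by exponential sums). *Let $n\ge0$ and $t_0\ge104\,S_n$. There exists $\varphi_*\in\mathcal P(4S_n)$ such that*
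$$
|C(t)-\varphi_*(t)|\le e^{1-n-(t-t_0)/\tau}\|f\|\|g\|\qquad\text{for all }t\ge t_0. \tag{3.1}
$$

For nonreversible dynamics, an eigenfunction expansion would involve the norms of spectral projectors, which the $\tau_j$ do not control. We use an orthogonal projection instead.

*Proof.* For $n=0$, take $\varphi_*=0$. For $n\ge1$, we work in the complexified space and set $\delta=S_n/n>0$ and $P=U_\delta$. Since $\delta\ge\tau_n$, we have $s_n(P)\le e^{-1}$.

**The slow subspace.** The essential spectral radius of $P$ is at most $e^{-1}$. The spectrum of $P$ in $\{|z|>e^{-1/2}\}$ thus consists of finitely many eigenvalues of finite algebraic multiplicity. Let $E$ be the associated spectral subspace. It is invariant under the semigroup and under complex conjugation.

Write $U_t|_E=e^{-tA}$. Order the eigenvalues $z_1,\dots,z_m$ of $A$, with multiplicity, so that $r_1\le\dots\le r_m<1/(2\delta)$. By Weyl's inequality, the product of the $k$ largest moduli of eigenvalues of a matrix is at most the product of its $k$ largest singular values. For the matrix $U_{\tau_j}|_E$ and $j\le k\le m$, this gives
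$$
e^{-kr_k\tau_j}\le\prod_{i\le k}e^{-r_i\tau_j}\le\prod_{i\le k}s_i(U_{\tau_j})\le e^{-(k-j+1)} .
$$
The choice $j=k=1$ shows that $1/r_1\le\tau$. The choice $j=\lceil k/2\rceil$ shows that $1/r_k\le2\tau_{\lceil k/2\rceil}$. Since also $1/r_k>2\delta\ge2\tau_n$, we must have $\lceil k/2\rceil<n$. Therefore
$$
\sum_{k=1}^m\frac1{r_k}\le4S_n. \tag{3.2}
$$

**Decay modulo the slow subspace.** Let $Q$ be the orthogonal projection onto $E^\perp$, and let $R=QP|_{E^\perp}$. The invariance of $E$ gives $QP^k=R^kQ$. The operator $R$ is similar to the restriction of $P$ to the complementary spectral subspace, so its spectral radius is at most $e^{-1/2}$. Since $\|R\|\le1$ and $s_n(R)\le e^{-1}$, we can write
$$
R=R_0+F,\qquad\|R_0\|\le e^{-3/4},\qquad\operatorname{rank}F<n,\qquad\|F\|\le\tfrac32 .
$$
For $|z|<e^{1/2}$, we have $\|(1-zR_0)^{-1}\|\le(1-e^{-1/4})^{-1}<4.6$, and
$$
1-zR=(1-G(z))(1-zR_0),\qquad G(z)=zF(1-zR_0)^{-1},\qquad\|G(z)\|\le12 .
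$$
On this disc, $D(z)=\det(1-G(z))$ is holomorphic and has no zero. Moreover, $D(0)=1$ and $|D|\le13^n$. Apply Harnack's inequality to the nonnegative harmonic function $\log(13^n/|D|)$. Since $(1+e^{-1/4})/(1-e^{-1/4})<9$, we obtain
$$
13^n/|D(z)|\le13^{9n}\qquad\text{for }|z|=e^{1/4}.
$$
For a finite rank operator $G$ with $1-G$ invertible, one has [9, Theorem V.5.1]
$$
|\det(1-G)|\,\|(1-G)^{-1}\|\le\prod_j(1+s_j(G)).
$$
It follows that $\|(1-zR)^{-1}\|\le5\cdot13^{9n}\le e^{25n}$ on the circle $|z|=e^{1/4}$. Cauchy's estimate gives $\|R^k\|\le e^{25n-k/4}$. For $k=104n$ we have $k\delta\le t_0$, and so $\|QU_{t_0}\|\le e^{-n}$.

**Conclusion.** Let $y=(1-Q)U_{t_0}g$, which is a real element of $E$, and set $\varphi_*(t)=\langle f,e^{-(t-t_0)A}y\rangle$. By the Cayley–Hamilton theorem and (3.2), $\varphi_*\in\mathcal P(4S_n)$. For $t\ge t_0$,
$$
C(t)-\varphi_*(t)=\langle f,U_{t-t_0}QU_{t_0}g\rangle,
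$$
and (3.1) follows from Assumption 1. ∎

### 3.2 The corrected estimator

Fix a measurable weight such that
$$
|w|\le3,\qquad w(u)=\frac1{1-u}\quad\text{for }0\le u\le\frac12 .
$$
Then $v=1$ on $[0,T/2]$, as for the windows of [14], and $|1-v|\le3$ everywhere. Let $\|\cdot\|_I$ be the $L^2$ norm on $I=[T/4,T/2]$. Choose an approximate least squares fit $\widehat\varphi\in\mathcal P(T/40)$, in the sense that
$$
\|\widehat C-\widehat\varphi\|_I\le\inf_{\varphi\in\mathcal P(T/40)}\|\widehat C-\varphi\|_I+K^{-1/2}\|\widehat C\|_I. \tag{3.3}
$$
For a measurable choice, take the first suitable element of a sequence that contains $0$ and is dense in $\mathcal P(T/40)$ for $\|\cdot\|_I$. The corrected estimator is
$$
\widehat\rho^{\,\rm fit}_{K,T}=\widehat\rho^{\,\rm HE}_{K,T}+\int_{T/2}^\infty(1-v(t))\,\widehat\varphi(t)\,dt. \tag{3.4}
$$
When $w=0$ on $(1/2,1]$, this amounts to integrating the measured correlation up to $T/2$ and the fitted one afterwards.

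**Theorem 3.2** (Error of the corrected estimator). *Let $K\ge1$, $n\ge0$ and $T\ge\max(15\tau,416\,S_n)$. Then*
$$
\widehat\rho^{\,\rm fit}_{K,T}-\rho=\widehat\rho^{\,\rm HE}_{K,T}-\mathbf E\,\widehat\rho^{\,\rm HE}_{K,T}+\mathcal R,
$$
*where*
$$
\mathbf E[\mathcal R^2]^{1/2}\lesssim\tau\,e^{-T/(20\tau)}\big(K^{-1/2}+e^{-n}\big)\|f\|_{L^4}\|g\|_{L^4}. \tag{3.5}
$$
*In particular,*
$$
\mathbf E\big|\widehat\rho^{\,\rm fit}_{K,T}-\rho\big|^2\lesssim\tau^2\Big(\frac1K+e^{-2n}\Big)\|f\|_{L^4}^2\|g\|_{L^4}^2. \tag{3.6}
$$

The estimator does not depend on $n$, so the bounds hold with the largest admissible $n$. If $T\ge416\,S_\infty$, the truncation term disappears.

The nonlinear step is what allows the higher relaxation times to help. For a fixed weight, the worst bias over reversible dynamics with $\tau_1\le\tau$ and normalized observables is $\sup_{x\ge1/\tau}|\int v(t)e^{-xt}dt-1/x|$. Two-state chains, for which $\tau_2=0$, already give this supremum.

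*Proof.* The bounds below are homogeneous in $f$ and $g$, so we take $\|f\|_{L^4}=\|g\|_{L^4}=1$. Since $\mathbf E\,\widehat C=C$,
$$
\mathcal R=\int_{T/2}^\infty(1-v)(\widehat\varphi-C).
$$

**Stability of the extrapolation.** Let $\varphi\in\mathcal P(T/20)$ and $\eta=e^{-T/(15\tau)}\le e^{-1}$. Apply Lemma 2.1 to $\varphi(T/4+\cdot)$ with $a=1/(2\tau)$. Since $(1+x)/(1-x)\le9^x$ on $[0,1/2]$,
$$
\Big(\int_{T/2}^\infty e^{(t-T/2)/\tau}\varphi(t)^2dt\Big)^{1/2}\le e^{-T/(8\tau)}\,3^{T/(20\tau)}\|\varphi\|_{L^2(T/4,\infty)}\le\eta\,\|\varphi\|_{L^2(T/4,\infty)} .
$$
This implies $(1-\eta^2)\|\varphi\|^2_{L^2(T/4,\infty)}\le\|\varphi\|_I^2$. By the Cauchy–Schwarz inequality,
$$
\int_{T/2}^\infty|\varphi|\le2\eta\sqrt\tau\,\|\varphi\|_I. \tag{3.7}
$$

**Error of the fit.** Let $\varphi_*$ be given by Proposition 3.1 with $t_0=T/4$. It belongs to $\mathcal P(T/40)$, so (3.3) gives
$$
\|\widehat\varphi-\varphi_*\|_I\le2\|\widehat C-C\|_I+2\|C-\varphi_*\|_I+K^{-1/2}\|\widehat C\|_I .
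$$
By Jensen's and Hölder's inequalities, the time average defining $\widehat C(t)$ for one replica has second moment at most $1$. Hence $\mathbf E\,\widehat C(t)^2\le1$ and $\mathbf V(\widehat C(t))\le1/K$. Together with (3.1), this yields
$$
\mathbf E\big[\|\widehat\varphi-\varphi_*\|_I^2\big]^{1/2}\lesssim\sqrt{T/K}+\sqrt\tau\,e^{-n}.
$$

**Conclusion.** We apply (3.7) to $\widehat\varphi-\varphi_*\in\mathcal P(T/20)$, and (3.1) to $\varphi_*-C$. This gives
$$
\mathbf E[\mathcal R^2]^{1/2}\lesssim\eta\big(\sqrt{\tau T/K}+\tau e^{-n}\big)+\tau e^{-n}e^{-T/(4\tau)} .
$$
Since $\eta\sqrt{T/\tau}\lesssim e^{-T/(20\tau)}$, we obtain (3.5). The bound (3.6) then follows from Lemma A.1. ∎

### 3.3 Combination with control variates

Let $\psi_g$ and $\psi_f^*$ be approximate solutions of the forward and adjoint Poisson equations, with residuals $\widetilde g=g+\mathcal L\psi_g$ and $\widetilde f=f+\mathcal L^*\psi_f^*$. The combined method of [13] writes $\rho$ as a static average plus $\widetilde\rho=\langle\widetilde f,-\mathcal L^{-1}\widetilde g\rangle$. Corollary 3.6 of that paper gives integrability conditions under which, for $w\in C^2[0,1]$, the estimator (HE) built from $\widetilde f,\widetilde g$ satisfies
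$$
\lim_{T\to\infty}\mathbf V\big(\widehat\rho^{\,\rm HE}_{1,T}\big)=\mathcal V:=4\zeta_w\langle\widetilde f,-\mathcal L^{-1}\widetilde f\rangle\langle\widetilde g,-\mathcal L^{-1}\widetilde g\rangle. \tag{3.8}
$$

**Corollary 3.3** (Mean squared error with control variates). *Suppose that $\widetilde f,\widetilde g\in L^4_0(\mu)$ and that (3.8) holds. If $K,T\to\infty$ with $T\ge416\,S_{\lceil\log K\rceil}$, then the estimator (3.4) built from $\widetilde f,\widetilde g$ satisfies*
$$
K\,\mathbf E\big|\widehat\rho^{\,\rm fit}_{K,T}-\widetilde\rho\big|^2\longrightarrow\mathcal V .
$$

*Proof.* By (3.5) with $n=\lceil\log K\rceil$, we have $K\,\mathbf E[\mathcal R^2]\to0$. Moreover, $K\,\mathbf V(\widehat\rho^{\,\rm HE}_{K,T})=\mathbf V(\widehat\rho^{\,\rm HE}_{1,T})$. ∎

## 4. Optimal cost of fluctuation formulas

Fix any sequence $\tau=\overline\tau_1\ge\overline\tau_2\ge\dots\ge0$ with $\tau>0$, and denote its partial sums by $\overline S_n$. Let $\mathcal M$ be the class of triples $(X,f,g)$ such that $\tau_j\le\overline\tau_j$ for all $j$ and $\|f\|_{L^4},\|g\|_{L^4}\le1$. Define
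$$
\mathcal E(N)=\inf_{KT\le N}\ \inf_{\widehat\rho}\ \sup_{\mathcal M}\ \mathbf E|\widehat\rho-\rho|^2,
$$
where $\widehat\rho$ ranges over all measurable functions of the signals $(f(X^k_t),g(X^k_t))_{t\le T,\,k\le K}$.

**Theorem 4.1** (Minimax error). *For all $N\ge e\tau$,*
$$
\mathcal E(N)\asymp\frac{\tau^2}{N}\sum_{j=1}^{\lceil\log(N/\tau)\rceil}\overline\tau_j .
$$
*The lower bound remains valid if $\mathcal M$ is restricted to reversible finite-state chains with $f=g$ taking values in $\{-1,1\}$.*

The rate $1/N$ is therefore attainable on $\mathcal M$ if and only if $\sum_j\overline\tau_j<\infty$. The rate $N^{-1}\log N$ can be improved if and only if $\overline\tau_j\to0$.

For the lower bound, we couple an observed spin weakly to a hidden chain with of order $\log N$ states. Two choices of the coupling produce memory kernels whose difference $h$ is a multiple of the function $v_*$ of Lemma 2.2. The data detect $\int h^2$, whereas the transport coefficient changes in proportion to $\int h$.

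*Proof.* By rescaling time, we may assume that $\tau=1$. Let $n_N=\lceil\log N\rceil$.

**Upper bound.** Let $T=416\,\overline S_{n_N}$. If $N\ge T$, apply (3.6) with $K=\lfloor N/T\rfloor$ and $n=n_N$. If $N<T$, the zero estimator suffices, since $|\rho|\le e$.

**Reduction to two models.** We use Le Cam's method [17, Chapter 2]. Suppose that two elements of $\mathcal M$ have transport coefficients $\rho_\pm$, and that the laws $\mathbf P_\pm$ of the data have relative entropy at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence every estimator satisfies
$$
\max_\pm\mathbf E_\pm|\widehat\rho-\rho_\pm|^2\ge\tfrac18(\rho_+-\rho_-)^2. \tag{4.1}
$$
In our models, the signal is a spin $\xi_t\in\{-1,1\}$ with uniform initial law. Its flips have bounded intensities $\Lambda^\pm_t\ge1$ with respect to its own filtration. The likelihood formula for point processes [5, Chapter VI] gives
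$$
\mathrm{KL}(\mathbf P_+|\mathbf P_-)=K\,\mathbf E_+\!\int_0^T\!\Big(\Lambda^+_t\log\frac{\Lambda^+_t}{\Lambda^-_t}-\Lambda^+_t+\Lambda^-_t\Big)dt\le K\,\mathbf E_+\!\int_0^T(\Lambda_t^+-\Lambda_t^-)^2dt. \tag{4.2}
$$
Consider first two-state chains with flip rates $1$ and $1+(2N)^{-1/2}$. They belong to $\mathcal M$, and a flip rate $r$ gives $\rho=1/(2r)$. Thus
$$
\mathcal E(N)\gtrsim1/N. \tag{4.3}
$$
This proves the lower bound when $N$ is below any given universal constant, so we assume that $N$ is large. Set
$$
n=\Big\lfloor\frac{\log N}{84}\Big\rfloor\ge1,\qquad\sigma=\sum_{k=1}^n\overline\tau_{4k+1}.
$$
By monotonicity of the sequence, $\overline S_{n_N}\lesssim\overline S_n\le4+4\sigma$. In view of (4.3), it remains to prove that $\mathcal E(N)\gtrsim\sigma/N$ when $\sigma\ge1$.

**The hidden chain.** Let $m\le n$ be the number of nonzero terms in $\sigma$, and set
$$
x_k=\frac{2e^{k/n}}{\overline\tau_{4k+1}}\ge2,\qquad1\le k\le m.
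$$
Let $v_*$ and $a_k$ be as in Lemma 2.2, and set $\kappa=2\sum_k1/x_k\ge\sigma/e$. Since $x_{k+1}/x_k\ge e^{1/n}$,
$$
|a_k|\le2\prod_{i\ge1}\coth^2\Big(\frac i{2n}\Big)\le2\exp\Big(2n\int_0^\infty\log\coth\frac y2\,dy\Big)=2e^{\pi^2n/2}\le2e^{5n}.
$$
Equip $\mathcal Z=\{1,\dots,m\}\times\{-1,1\}$ with the uniform probability measure, and write $x_z=x_k$ for $z=(k,\epsilon)$. Let $-A_Z$ be the generator with the symmetric jump rates $x_zx_{z'}/\sum_{z''}x_{z''}$.

The matrix $A_Z$ is $\operatorname{diag}(x_z)$ minus a positive semidefinite matrix of rank one. By interlacing, its $i$-th nonzero eigenvalue is at least $x_{\lceil i/2\rceil}$. On functions that are odd in $\epsilon$, it acts as multiplication by $x_z$. With $(a)_\pm$ the positive and negative parts of $a$, define
$$
\chi_\pm(k,\epsilon)=\epsilon\Big(\frac{(a_k)_\pm}{2e^{5n}}\Big)^{1/2},\qquad h_\pm(t)=\langle\chi_\pm,e^{-tA_Z}\chi_\pm\rangle .
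$$
Then $|\chi_\pm|\le1$, $0\le h_\pm(t)\le e^{-2t}$, and $h:=h_+-h_-=v_*/(2me^{5n})$. Writing $\|h\|_2$ for the norm in $L^2(0,\infty)$, we obtain from Lemma 2.2 that
$$
\int_0^\infty h=\sqrt\kappa\,\|h\|_2,\qquad e^{-7n}\le\|h\|_2\le\tfrac12. \tag{4.4}
$$

**The two models.** Let $X=(\xi,Z)$ and $f=g=\xi$. Let $-A_0$ be the generator under which $\xi$ flips at rate $1$ while $Z$ evolves independently with generator $-A_Z$. Let $-A_\pm$ be the generator of the jumps
$$
(\xi,z)\to(-\xi,z')\quad\text{at rate}\quad\frac{2+\xi\,(\chi_\pm(z')-\chi_\pm(z))}{2m}.
$$
These rates are nonnegative and symmetric, and their sum over $z'$ is $2-\xi\chi_\pm(z)$. Hence $0\le A_\pm\le6$ and $A_\pm\xi=4\xi-2\chi_\pm$. For $0<\theta\le1/2$, our two models have the generators $-(A_0+\theta A_\pm)$. Both are reversible for the uniform measure.

The nonzero eigenvalues of $A_0$ are $2$, together with $\nu$ and $\nu+2$ for each nonzero eigenvalue $\nu$ of $A_Z$. The smallest is $2$, and for $j\ge1$ the $(j+1)$-th is at least $x_{\lceil j/4\rceil}\ge1/\overline\tau_{j+1}$. Adding $\theta A_\pm$ does not decrease the eigenvalues, so both models belong to $\mathcal M$.

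On $L^2_0$ we have $A_0\ge2$, and $A_0\xi=2\xi$. Three applications of the resolvent identity give
$$
\rho_\pm=\langle\xi,(A_0+\theta A_\pm)^{-1}\xi\rangle=\frac12-\theta+2\theta^2+\theta^2\int_0^\infty h_\pm+\varepsilon_\pm,\qquad|\varepsilon_\pm|\le\frac{27}2\theta^3 .
$$
Consequently,
$$
\rho_+-\rho_-\ge\theta^2\sqrt\kappa\,\|h\|_2-27\theta^3. \tag{4.5}
$$

**Expansion of the flip intensity.** Fix a sign and write $\chi=\chi_\pm$. Let $1+y_t$ be the conditional density of $Z_t$ given $(\xi_s)_{s\le t}$, and let $\overline\chi_t=\langle\chi,y_t\rangle$ be the conditional mean of $\chi(Z_t)$. Then $y_0=0$, the function $y_t$ has mean zero, and $|\overline\chi_t|\le\min(1,\|y_t\|)$. The flip intensity is
$$
\Lambda_t=1+2\theta-\theta\,\xi_{t-}\overline\chi_{t-}\in[1,1+3\theta].
$$
By Bayes' rule,
$$
\begin{aligned}
\dot y_t&=-A_Zy_t+\theta\xi_t(\chi-\overline\chi_t)(1+y_t)&&\text{between flips},\\
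y_t&=(y_{t-}+\theta\xi_{t-}\chi)/\Lambda_t&&\text{at a flip}.
\end{aligned} \tag{4.6}
$$
These equations define $y$ and $\Lambda$ for every spin path with finitely many flips. The estimates of this step hold path by path.

Let $\mathcal N_t$ count the flips, and set $H_t=2+\int_{(0,t]}e^{-(t-s)}d\mathcal N_s$. Between flips, the derivative of $\|y_t\|$ is at most
$$
-2\|y_t\|+2\theta(1+\|y_t\|)\le-\|y_t\|+2\theta .
$$
At a flip, $\|y_t\|$ increases by at most $\theta$. Hence $\|y_t\|\le\theta H_t$.

With $dY_t=\xi_{t-}(dt+d\mathcal N_t)$, the system (4.6) reads
$$
dy_t=-A_Zy_t\,dt+\theta\chi\,dY_t+\alpha_t\,dt+\beta_t\,d\mathcal N_t,
$$
where
$$
\alpha_t=\theta\xi_t\big[(\chi-\overline\chi_t)y_t-\overline\chi_t\big],\qquad\beta_t=(\Lambda_t^{-1}-1)(y_{t-}+\theta\xi_{t-}\chi).
$$
Both functions have mean zero on $\mathcal Z$. We have $\|\alpha_t\|\le3\theta^2H_t$, and $\|\beta_t\|\le3\theta^2(H_{t-}+1)=3\theta^2H_t$ at flips. Duhamel's formula and the inequality $e^{-(t-s)}H_s\le H_t$ give
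$$
\Big|\overline\chi_t-\theta\int_0^th_\pm(t-s)\,dY_s\Big|\le3\theta^2\int_0^te^{-2(t-s)}H_s\,(ds+d\mathcal N_s)\le3\theta^2H_t^2 .
$$
Subtracting the expansions for the two signs, we find that, outside the flip times,
$$
|\Lambda_t^+-\Lambda_t^-|\le\theta^2\Big|\int_0^th(t-s)\,dY_s\Big|+6\theta^3H_t^2. \tag{4.7}
$$

**Bound on the relative entropy.** The intensity is at most $5/2$, so the flips are dominated by a Poisson process of that rate. It follows that $\sup_t\mathbf E_+H_t^4\lesssim1$. Under $\mathbf P_+$, the process $M_t=\mathcal N_t-\int_0^t\Lambda_s^+ds$ is a martingale, and
$$
dY_s=2\xi_s\,ds+\xi_s(\Lambda_s^+-1)\,ds+\xi_{s-}\,dM_s .
$$
We integrate $h(t-s)$ against each of the three terms.

- The first integral has second moment at most $4\|h\|_2^2$, because $|\mathbf E_+[\xi_s\xi_{s'}]|\le e^{-2|s-s'|}$.
- The second is at most $3\theta$ in absolute value, because $|h(t)|\le e^{-2t}$.
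- The third has second moment at most $\frac52\|h\|_2^2$, by the martingale isometry.

By (4.2) and (4.7), there is a universal constant $c_1\ge1$ such that, whenever $KT\le N$,
$$
\mathrm{KL}(\mathbf P_+|\mathbf P_-)\le c_1N\theta^4\big(\|h\|_2^2+\theta^2\big).
$$

**Choice of the coupling.** Define $\theta$ by $4c_1N\theta^4\|h\|_2^2=1$. By (4.4),
$$
\Big(\frac{\theta}{\|h\|_2}\Big)^4\le\frac{e^{42n}}N\le N^{-1/2}.
$$
For $N$ above a universal constant, we thus have $\theta\le\|h\|_2/100\le1/2$, and the relative entropy is at most $1/2$. Since $\kappa\ge1/e$, the bound (4.5) gives $\rho_+-\rho_-\ge\frac12\theta^2\sqrt\kappa\,\|h\|_2$. Finally, (4.1) yields
$$
\mathcal E(N)\gtrsim\kappa\,\theta^4\|h\|_2^2\gtrsim\frac\sigma N .
$$
This completes the proof. ∎

## 5. Applications

We now bound the relaxation times of the dynamics in Table 1.1. In this section, $c$ and the constants in $\mathrm O(\cdot)$ depend on the dynamics.

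**Proposition 5.1** (Relaxation times of diffusions).

1. *For a diffusion on $\mathbf T^d$ with smooth coefficients and positive definite diffusion matrix, reversible or not, $\tau_j=\mathrm O(j^{-2/d})$.*
2. *For $V\in C^\infty(\mathbf T^d)$ and $\gamma>0$, the Langevin dynamics with generator*
$$
\mathcal L=p\cdot\nabla_q-\nabla V\cdot\nabla_p+\gamma(\Delta_p-p\cdot\nabla_p)
$$
*satisfies $\tau_j=\mathrm O(j^{-2/(5d)})$.*

*Proof.* Assumption 1 holds by the Poincaré inequality in the first case and by hypocoercivity in the second; see [13, Section 2]. It therefore suffices to consider large $j$.

Suppose that $\mathcal H_t\ge0$ is self-adjoint on $L^2(\mu)$ with compact resolvent, and that $\|\mathcal H_t^{1/2}U_tg\|^2\le c\|g\|^2$ for all $g$. Let $\Pi_t$ be the spectral projection of $\mathcal H_t$ on $[0,ce^2]$. Then $\|(1-\Pi_t)U_t\|\le e^{-1}$, so that
$$
\tau_j\le t\qquad\text{whenever }j>\operatorname{rank}\Pi_t. \tag{5.1}
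$$

In the elliptic case, $\mu$ has a smooth positive density and the semigroup is analytic. By ellipticity, $\|\nabla U_tg\|^2$ is bounded by a constant times $\langle-\mathcal LU_tg,U_tg\rangle=\mathrm O(t^{-1})\|g\|^2$ for $t\le1$. We take $\mathcal H_t=t\nabla^*\nabla$. Comparison with the flat Laplacian gives $\operatorname{rank}\Pi_t=\mathrm O(t^{-d/2})$, and (5.1) proves the first claim.

For Langevin dynamics, we use Hérau's estimate [11]:
$$
t\|\nabla_pU_tg\|^2+t^3\|\nabla_qU_tg\|^2\le c\|g\|^2,\qquad0<t\le1. \tag{5.2}
$$
We recall the argument, which applies unchanged on the torus. For smooth $g$ with bounded derivatives, let $u=U_tg$ and
$$
\Psi(t)=b\|u\|^2+t\|\nabla_pu\|^2-\frac{t^2}3\langle\nabla_pu,\nabla_qu\rangle+\frac{t^3}{18}\|\nabla_qu\|^2 .
$$
The quadratic form in the gradients is positive definite. The relations $[\nabla_p,\mathcal L]=\nabla_q-\gamma\nabla_p$ and $[\nabla_q,\mathcal L]=-\nabla^2V\,\nabla_p$ give, for $t\le1$,
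$$
\Psi'(t)\le(c-2b\gamma)\|\nabla_pu\|^2+ct\|\nabla_pu\|\|\nabla_qu\|-\frac{t^2}6\|\nabla_qu\|^2,
$$
with $c$ independent of $b$. The right-hand side is nonpositive for large $b$, and (5.2) follows by density.

Now take $\mathcal H_t=t\nabla_p^*\nabla_p+t^3\nabla_q^*\nabla_q$. The two terms act on different factors of the product measure $\mu$. Below a level $x\ge1$, the operator $\nabla_p^*\nabla_p$ has $\mathrm O(x^d)$ eigenvalues on its factor, and $\nabla_q^*\nabla_q$ has $\mathrm O(x^{d/2})$. Hence $\operatorname{rank}\Pi_t=\mathrm O(t^{-d}\,t^{-3d/2})$, and (5.1) proves the second claim. ∎

If $\tau_j=\mathrm O(j^{-\alpha})$, then $S_n$ is $\mathrm O(n^{1-\alpha})$ for $\alpha<1$, is $\mathrm O(\log n)$ for $\alpha=1$, and is bounded for $\alpha>1$. Theorems 3.2 and 4.1 then give the last two columns of Table 1.1.

More generally, if $U_t$ is compact for every $t>0$, then $\tau_j\to0$. The truncation error is then smaller than every exponential in $T$, and a suitable choice of $T$ gives a mean squared error $\mathrm o(N^{-1}\log N)$.

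## 6. Extensions and perspectives

The lower bound of Theorem 4.1 concerns estimators that see only the two signals. It does not constrain methods that also use the state or the generator, such as couplings or control variates that keep improving during the simulation. It is also a statement about the class $\mathcal M$, proved with jump processes. We do not claim that the exponents of Table 1.1 are optimal for an individual diffusion.

Two questions remain for practical use. First, the numerical constants of Section 3 are large and were not optimized, although Proposition 2.3 suggests that much smaller ones are possible. Second, the fit (3.3) is a nonconvex problem, and its cost is not counted in $N$. It involves only the scalar function $\widehat C$, whatever the dimension of the state space. An efficient algorithm with the guarantee of Theorem 3.2 would be a useful next step.

## Appendix A. A nonasymptotic variance bound

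**Lemma A.1** (Variance of the half-Einstein estimator). *For bounded $w$ and all $K$ and $T$,*
$$
\mathbf V\big(\widehat\rho^{\,\rm HE}_{K,T}\big)\lesssim\frac{\tau^2}{K}\|w\|_\infty^2\|f\|_{L^4}^2\|g\|_{L^4}^2 .
$$

*Proof.* We use the four-point estimate from the proof of [13, Lemma A.1]. The operator $\phi\mapsto e^{t\mathcal L}\phi-\int\phi\,d\mu$ and its adjoint have norm at most $e^{1-t/\tau}$ on $L^2(\mu)$, and at most $2$ on $L^\infty(\mu)$. By Riesz–Thorin interpolation, their norms on $L^4(\mu)$ are at most $\sqrt{2e}\,e^{-t/(2\tau)}$. For $\phi_i\in L^4_0(\mu)$ and $t_1\le t_2\le t_3\le t_4$, the Markov property gives
$$
\begin{aligned}
\Big|\mathbf E\prod_{i=1}^4\phi_i(X_{t_i})\Big|&=\Big|\big\langle\phi_2\,U^*_{t_2-t_1}\phi_1,\ e^{(t_3-t_2)\mathcal L}(\phi_3\,U_{t_4-t_3}\phi_4)\big\rangle\Big|\\
&\le2e\,\exp\Big(-\frac{(t_2-t_1)+(t_4-t_3)}{2\tau}\Big)\prod_{i=1}^4\|\phi_i\|_{L^4}.
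\end{aligned}
$$
The integral of the exponential over ordered times in $[0,T]$ is at most $4\tau^2T^2$. Expanding the square of (HE) and summing over the orderings of the four times gives
$$
\mathbf E\big|\widehat\rho^{\,\rm HE}_{1,T}\big|^2\lesssim\tau^2\|w\|_\infty^2\|f\|_{L^4}^2\|g\|_{L^4}^2 .
$$
The result follows from the independence of the replicas. ∎
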